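# Inverting Steady-States on an Unknown Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steady-state inversion recovers a Markov chain from the popularity of its states, provided that its graph and edge weights are supplied. We ask whether the graph and the weights can themselves be recovered from popularity, if one may rescale the node scores and observe the new steady state. They can, under the same connectivity condition that makes the scores identifiable. Neither reversibility nor generic weights are needed. For a chain on $n$ nodes, $n$ steady states suffice, and this is optimal. For chains of degree at most $\Delta$, almost any $\Delta^2-\Delta+1$ steady states suffice, however large $n$ is. For a constant spectral gap, the optimal number is $\Theta(\Delta)$. We also give a noise-tolerant polynomial-time algorithm that uses $O(\log n)$ steady states when the degree and the gap are constant. These results rest on a linear equation that links the fundamental matrix of a chain to the derivative of its steady state with respect to the scores.

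## 1. INTRODUCTION

In the model of Kumar, Tomkins, Vassilvitskii, and Vee [10], a user at item $i$ moves to item $j$ with probability proportional to $w_{ij}s_j$. Here $w_{ij}$ is an edge weight and $s_j$ is the score of the destination. Given the weights, one steady state determines the transitions.

The weights, however, carry most of the information, and they may be the hardest part to obtain. Consider a music service that keeps play counts but no listening histories. It does not know which songs lead to which. It can promote or demote songs, thereby multiplying their scores by known factors, and then look at the counts again. This suggests a second inverse problem:

*Can steady states alone reveal the graph and its weights, and how many does it take?*

Two examples show what is involved. For a reversible chain, a small promotion of $j$ raises the relative popularity of each neighbor $i$ in proportion to the probability of moving from $i$ to $j$. The graph can simply be read off. Now take a directed cycle with self-loops and unit weights. The steady state at $j$ is proportional to $1+s_j/s_{j+1}$, so to first order, promoting $j$ does nothing for the one other node that $j$ links to. In a general directed graph, a promotion can change the popularity of every node.

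Call a chain *linked* if its nodes cannot be split into two groups that never compete for the same user. Let $\Delta$ bound the in-degrees and out-degrees, and let $\gamma$ be the spectral gap defined in Section 3. We prove the following for linked chains.

1. The steady state and its derivative with respect to the scores determine the chain, by an explicit formula (Theorem 4).
2. The chain is determined by $n$ suitably chosen steady states. If all its transition probabilities are positive, no $n-1$ determine it (Theorems 6 and 10).
3. Among chains of degree at most $\Delta$, it is determined by almost any $\Delta^2-\Delta+1$ steady states. Among those that also have gap at least $\gamma$, it is determined by $O(\Delta\gamma^{-1}\log(2/\gamma))$. Every $\Delta$-regular chain needs at least $\Delta/2$, even if its graph is known (Theorems 7, 8, and 10).
4. A semidefinite program recovers the chain to any desired accuracy from $O(\Delta^4\gamma^{-7}\log n)$ approximate steady states (Theorem 11).

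For instance, 91 exact steady states under random scores determine any linked chain of degree ten, on any number of nodes.

## 2. RELATED WORK

Steady-state inversion was introduced in [10]. Maystre and Grossglauser [11] recast it as maximum likelihood estimation from node traffic. They observed that the scores are identifiable only if a comparison hypergraph is connected, which is our condition of being linked. Qu et al. [13] connected the problem to matrix scaling and obtained convergence rates. Bolzern, Colaneri, and De Nicolao [4] treated partially known steady states, and pointed out that the uniqueness claim of [10] needs such a connectivity condition. All of these works take the graph and its weights as input. We know of no earlier identifiability result for this model when they are unknown.

The forward question, how a steady state responds to a perturbation of a known chain, goes back to Schweitzer [16]; see [3] for a recent treatment. The first part of our Lemma 3 is an instance of that theory. Inverse questions have recently been studied for other kinds of data, including the law of occupation times [12] and the steady states of linear stochastic dynamics under interventions [15].

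The closest work in spirit is network reconstruction from perturbation experiments [9, 18, 19]. Wai et al. [19] recover a gene network from a number of experiments proportional to its degree, assuming an expansion condition and that certain first-order approximations are exact. In these settings, an experiment gives each node a linear or linearized equation in its own incoming weights, with observed coefficients. In ours, every weight is divided by an unobserved normalizer that depends on other weights, and the equations remain quadratic even for infinitesimal perturbations. Methods that learn a sparse matrix from matrix-vector products [1] do not apply directly either, since the matrix that we can probe is in general dense.

We borrow several tools. The dimension count in Theorem 7 is Sontag's [17]. Applied to the whole chain it gives $O(n\Delta)$ experiments, and we apply it to one balance equation at a time. Relaxing a quadratic matrix equation to an inequality and maximizing a trace is standard in control theory [5]. The $\ell_1$ argument in Theorem 11 follows compressed sensing [6] and uses an inequality of Raskutti, Wainwright, and Yu [14].

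## 3. PRELIMINARIES

A *chain* is an irreducible stochastic matrix $P$ on $n\ge2$ nodes. Its graph consists of the pairs $(i,j)$ with $P_{ij}>0$. Its *degree* is the largest in-degree or out-degree, counting self-loops. Let $\pi(P)$ be its steady state. Logarithms, exponentials, products, and quotients of vectors are taken entrywise.

Multiplying the scores by a positive vector $s$ turns $P$ into
$$P_s(i,j)=\frac{P_{ij}s_j}{(Ps)_i}.$$
Note that $(P_s)_{s'}=P_{ss'}$. An *experiment* chooses $s$ and observes $\pi(P_s)$. The original scores need not be known, since they are absorbed in $P$.

**PROBLEM 1 (INVERSION ON AN UNKNOWN GRAPH).** *Recover $P$ from the outcomes of experiments $s^1,\dots,s^m$.*

A chain $Q$ *fits* the experiments if $\pi(Q_{s^k})=\pi(P_{s^k})$ for all $k$.

**DEFINITION 2 (LINKED CHAINS).** *Join two nodes if they have a common in-neighbor. A chain is linked if the resulting undirected graph is connected.*

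Equivalently, $P_s=P$ only for constant $s$. A chain is linked if every node has a self-loop, or if its graph is undirected and not bipartite.

Write $\pi=\pi(P)$ and $\langle f,g\rangle=\sum_i\pi_if_ig_i$. Let $H$ be the space of vectors with $\pi$-mean zero. The adjoint $P^*$ is the time reversal of $P$. On $H$, define
$$A=I-P,\qquad Z=A^{-1},\qquad S=I-P^*P=A+A^*-A^*A .$$
Thus $Z$ is the fundamental matrix. The *gap* of $P$ is the least eigenvalue of $S$ on $H$, a standard measure of mixing for nonreversible chains [8]. Since
$$\langle f,Sf\rangle=\sum_i\pi_i\operatorname{Var}_{j\sim P(i,\cdot)}(f_j),\tag{1}$$
the gap is positive exactly when $P$ is linked. If it is at least $\gamma\in(0,1]$, then in the operator norm on $H$,
$$\|P\|\le\sqrt{1-\gamma},\qquad \|A\|<2,\qquad \|Z\|\le2/\gamma .$$

We extend operators on $H$ by zero on the constants. The Frobenius norm $\|\cdot\|_F$, the nuclear norm $\|\cdot\|_*$, and the entrywise norm $\|\cdot\|_1$ refer to the orthonormal basis $e_j/\sqrt{\pi_j}$. Passing to this basis preserves zero patterns and turns adjoints into transposes.

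## 4. IDENTIFIABILITY AND RECOVERY

Some condition on $P$ is needed. Take the cycles $1\to2\to3\to4\to1$ and $1\to2\to4\to3\to1$, each with a self-loop at node 1 and unit weights. For every $s$, both have steady state proportional to $(1+s_1/s_2,1,1,1)$. Neither is linked.

### 4.1 Reduction to a linear equation

The *response* $J=J(P)$ is the derivative of $x\mapsto\log\pi(P_{e^x})$ at $x=0$. It annihilates constants and has range in $H$, so we regard it as an operator on $H$.

**LEMMA 3.** *Every chain satisfies $A^*J=S$. Moreover, for all $x$,*
$$\|\log\pi(P_{e^x})-\log\pi-Jx\|_\infty\le \tfrac12n^2\|x\|_\infty^2 .$$

PROOF. The Markov chain tree theorem [2] says that the steady state at $j$ is proportional to the sum, over spanning trees $T$ directed toward $j$, of the product of the transition probabilities on $T$. Clearing denominators gives
$$\pi(P_s)_j=\frac{N_j(s)}{\sum_lN_l(s)},\qquad N_j(s)=(Ps)_j\sum_T\prod_{(a,b)\in T}P_{ab}s_b. \tag{2}$$
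The numerator and denominator are homogeneous polynomials of degree $n$ with nonnegative coefficients. For such a polynomial $N$, the second derivative of $\log N(e^{tx})$ in $t$ is the variance of a random variable bounded in absolute value by $n\|x\|_\infty$. It therefore lies in $[0,n^2\|x\|_\infty^2]$, and Taylor's theorem gives the inequality.

Now put $y=Jx$ and differentiate the balance equation of $P_{e^{tx}}$ at node $j$:
$$\pi_jy_j=\sum_i\pi_iP_{ij}\bigl(y_i+x_j-(Px)_i\bigr).$$
This says $y=P^*y+x-P^*Px$, that is, $A^*y=Sx$. $\square$

As an equation for $P$, the identity $A^*J=S$ is quadratic, and it has spurious solutions such as $P=I$. The next theorem replaces it with a linear equation for $Z$.

**THEOREM 4.** *Let $K=I-J$. Every chain satisfies*
$$Z-KZK^*=J^*.\tag{3}$$
*If $P$ has gap at least $\gamma>0$, then $\|K^t\|\le\gamma^{-1/2}(1-\gamma)^{t/2}$ for all $t\ge0$, and on $H$,*
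$$P=I-\Bigl(\sum_{t\ge0}K^tJ^*K^{*t}\Bigr)^{-1}.$$
*In particular, no other chain has the same steady state and response as a linked chain.*

PROOF. We have $J=Z^*S$ and $S=A^*+P^*A$, so
$$K=-Z^*P^*A,\qquad K^*=-A^*PZ.\tag{4}$$
Since $P^*$ commutes with $A^*$, we get $KZK^*=Z^*P^*A^*PZ=P^*PZ$. Hence $Z-KZK^*=SZ=J^*$.

Suppose the gap is at least $\gamma$, and let $X=S^{-1}$. Then $JX=Z^*$ and $JXJ^*=Z^*SZ=Z^*+Z-I$. Expanding $(I-J)X(I-J)^*$ gives
$$X-KXK^*=I.\tag{5}$$
Thus $\tilde K=S^{1/2}KS^{-1/2}$ satisfies $\tilde K\tilde K^*=I-S$, and so
$$\|\tilde K\|\le\sqrt{1-\gamma}.\tag{6}$$
This bounds $K^t=S^{-1/2}\tilde K^tS^{1/2}$ as claimed. It follows that $Y\mapsto Y-KYK^*$ is invertible, with inverse
$$\mathcal T(Y)=\sum_{t\ge0}K^tYK^{*t}.$$
Any chain with the same $\pi$ and $J$, linked or not, satisfies (3). Its fundamental matrix is therefore $\mathcal T(J^*)=Z$, so it agrees with $P$ on $H$. Both chains fix the constants, so they are equal. $\square$

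For a reversible chain, (4) reduces to $K=-P$. This is the first example of the introduction.

### 4.2 Algorithm for general graphs

We first show that (3) is stable.

**LEMMA 5.** *Let $P$ have gap at least $\gamma$, and let $\hat J$ be an operator on $H$ with $\|\hat J-J\|\le\eta\le\gamma^{5/2}/56$. Put $\hat K=I-\hat J$. Then $\hat Z-\hat K\hat Z\hat K^*=\hat J^*$ has a unique solution. It is invertible, and*
$$\|(I-\hat Z^{-1})-P\|\le112\,\gamma^{-5/2}\eta .$$

PROOF. By (5), $\sum_t\|K^{*t}h\|^2=\langle h,Xh\rangle\le\|h\|^2/\gamma$. Cauchy–Schwarz then gives $\|\mathcal T(Y)\|\le\|Y\|/\gamma$. Also,
$$\|\hat KY\hat K^*-KYK^*\|\le(2\|K\|\eta+\eta^2)\|Y\|\le3\gamma^{-1/2}\eta\|Y\|.$$
So the map $Y\mapsto Y-\hat KY\hat K^*$ has an inverse of norm at most $2/\gamma$. This map sends $\hat Z-Z$ to $\hat J^*-J^*+\hat KZ\hat K^*-KZK^*$, which has norm at most $7\gamma^{-3/2}\eta$. Hence $\|\hat Z-Z\|\le14\gamma^{-5/2}\eta\le1/4$. Since $\|Z^{-1}\|\le2$, we get $\|\hat Z^{-1}\|\le4$ and $\|\hat Z^{-1}-Z^{-1}\|\le8\|\hat Z-Z\|$. $\square$

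**Algorithm 1** (general graphs, step size $\tau>0$)

1. Observe $\pi$, and observe $\pi^j=\pi(P_{\exp(\tau e_j)})$ for $j=1,\dots,n-1$.
2. For $f\in H$, let $\hat Jf$ be the orthogonal projection onto $H$ of $\tau^{-1}\sum_{j<n}(f_j-f_n)\log(\pi^j/\pi)$.
3. Solve the linear equation of Lemma 5.
4. Return the matrix that fixes constants and equals $I-\hat Z^{-1}$ on $H$.

**THEOREM 6.** *Let $P$ have gap at least $\gamma>0$, and let $\eta=n^3\tau/\sqrt{\pi_{\min}}$. If $\eta\le\gamma^{5/2}/56$, Algorithm 1 recovers $P$ to within $112\gamma^{-5/2}\eta$ in operator norm. Moreover, there is $\tau_0(P)>0$ such that for $\tau<\tau_0(P)$, no chain other than $P$ fits these $n$ experiments.*

PROOF. For a chain $Q$ with steady state $\pi$, let $J_\tau(Q)$ be the operator that step 2 would compute from $Q$. We have $|f_j-f_n|\le2\|f\|/\sqrt{\pi_{\min}}$, and $J(Q)$ annihilates constants. Lemma 3 therefore gives $\|J_\tau(Q)-J(Q)\|\le\eta$, whatever the gap of $Q$. The first claim follows from Lemma 5.

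Suppose $Q$ fits. Then $J_\tau(Q)=J_\tau(P)$, so $\|J(Q)-J(P)\|\le2\eta$. The fundamental matrix of $Q$ satisfies (3) with response $J(Q)$. For small $\tau$, Lemma 5 thus gives
$$\|Q-P\|\le112\gamma^{-5/2}\|J(Q)-J(P)\|=O(\tau).\tag{7}$$
By (2), the map $(\tau,Q)\mapsto J_\tau(Q)-J(Q)$ extends analytically to a neighborhood of $(0,P)$, where $Q$ ranges over matrices with unit row sums and $\pi Q=\pi$. It vanishes at $\tau=0$, so near $P$ it is $O(\tau)$-Lipschitz in $Q$. Since $J_\tau(Q)=J_\tau(P)$, we obtain $\|J(Q)-J(P)\|\le O(\tau)\|Q-P\|$. All implied constants depend only on $P$. Together with (7), this forces $Q=P$ for small $\tau$. $\square$

### 4.3 Uniqueness for sparse graphs

We now remove the dependence on $n$. We use the following standard facts about semialgebraic sets [7].

- Projections are semialgebraic and do not increase dimension.
- If the base of a projection has dimension at most $a$ and all fibers have dimension at most $b$, the set has dimension at most $a+b$.
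- A subset of $\mathbb R^N$ has positive measure exactly when it has dimension $N$, and then it has nonempty interior.
- A projection has a semialgebraic section over its image. A semialgebraic map on a nonempty open set is $C^1$ on some nonempty open subset.

Below, "almost all" refers to Lebesgue measure, and the exceptional set may depend on $P$.

**THEOREM 7.** *Let $P$ be linked and let $m\ge\Delta^2-\Delta+1$. For almost all $(s^1,\dots,s^m)$, no chain $Q\ne P$ of degree at most $\Delta$ fits the experiments.*

PROOF. Write $p(s)=\pi(P_s)$, a rational function of $s$, and fix a node $j$. A *pattern* $\theta$ consists of a set $U$ of at most $\Delta$ nodes and, for each $i\in U$, a probability vector $\rho_i$ with at most $\Delta$ nonzero entries. The patterns form a finite union of semialgebraic sets of dimension at most $\Delta(\Delta-1)$. Define
$$g_\theta(s)=p_j(s)-\sum_{i\in U}p_i(s)\frac{\rho_i(j)s_j}{\rho_i\cdot s}.$$

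Consider the tuples $(\theta,s^1,\dots,s^m)$ such that $g_\theta$ is not identically zero but vanishes at every $s^k$. They form a semialgebraic set. The zero set of a nonzero rational function has dimension at most $n-1$, so this set has dimension at most
$$\Delta(\Delta-1)+m(n-1)<mn.$$
Its projection to the space of experiments has measure zero. Discard this projection for each of the $n$ choices of $j$.

Now let $Q$ have degree at most $\Delta$ and fit. The in-neighbors of $j$ in $Q$, together with their rows, form a pattern $\theta$. The balance equation at $j$ says that $g_\theta(s^k)=0$ for all $k$. Hence $g_\theta$ vanishes identically. As this holds for every $j$, the vector $p(s)$ is the steady state of $Q_s$ for every $s$. So $Q$ and $P$ have the same steady state and response, and Theorem 4 gives $Q=P$. $\square$

This proof treats the balance equations separately, although they share their unknowns. Given a bound on the gap, we can use them together.

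**THEOREM 8.** *Let $P$ be a chain, let $t=\lceil\gamma^{-1}\ln(32/\gamma^3)\rceil$, and let $m>6\Delta t$. For almost all $(s^1,\dots,s^m)$, there is no chain $Q\neq P$ of degree at most $\Delta$ that fits the experiments and for which every $Q_{s^k}$ has gap at least $\gamma$.*

For small experiments, the gap condition reduces to one on $Q$ itself. If $\|\log s\|_\infty\le\tau$, transition probabilities change by a factor of at most $e^{2\tau}$. By (2), steady-state probabilities change by a factor of at most $e^{2n\tau}$. By (1) and $\operatorname{Var}f=\min_c\mathbb E(f-c)^2$, the gap falls by a factor of at most $e^{5n\tau}$. Thus, for experiments with $\|\log s^k\|_\infty\le1/(8n)$, the theorem excludes all competitors of degree at most $\Delta$ and gap at least $2\gamma$.

The proof needs a bound on the number of ways to perturb a sparse chain while changing its response only in a few prescribed directions.

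**LEMMA 9.** *Let $Q$ have degree at most $\Delta$ and gap at least $\gamma$, and let $U,V\subseteq H$ have codimension at most $r$. Let $\mathcal E$ be a linear space of perturbations $E$ that are supported on the graph of $Q$ and preserve its row sums and steady state. Suppose that for each $E\in\mathcal E$, the derivative $\dot J$ of the response in direction $E$ satisfies $\langle h,\dot Jx\rangle=0$ for all $h\in U$ and $x\in V$. Then $\dim\mathcal E\le\frac{16}{3}\Delta tr$.*

PROOF. All operators here belong to $Q$. The derivative of $Z$ is $Y=ZEZ$. Differentiating (3) gives
$$Y-KYK^*=(I-KZ)\dot J^*-\dot JZK^*.$$
Hence $\langle h,(Y-KYK^*)x\rangle=0$ on $U_1\times V_1$, where
$$U_1=\{h\in U:(I-KZ)^*h\in V\},\qquad V_1=\{x\in U:ZK^*x\in V\}.$$
These spaces have codimension at most $2r$ in $H$. Define
$$U_2=\{a\in H:K^{*i}A^*a\in U_1\text{ for }0\le i<t\},$$
$$V_2=\{b\in H:K^{*i}Ab\in V_1\text{ for }0\le i<t\}.$$
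They have codimension at most $2rt$ and do not depend on $E$.

We have $E=AYA$ and $Y-K^tYK^{*t}=\sum_{i<t}K^i(Y-KYK^*)K^{*i}$. So for $a\in U_2$ and $b\in V_2$,
$$\langle a,Eb\rangle=\langle a,(AK^tZ)\,E\,(ZK^{*t}A)\,b\rangle .$$
By Theorem 4, the norms of the two factors around $E$ have product at most $16\gamma^{-3}(1-\gamma)^t\le1/2$.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the complements of $U_2$ and $V_2$ in $H$. We have shown that $\|(I-\Pi)E(I-\Pi')\|_F\le\frac12\|E\|_F$. By Pythagoras,
$$\|\Pi E\|_F^2+\|E\Pi'\|_F^2\ge\tfrac34\|E\|_F^2\qquad(E\in\mathcal E).$$
The left side is a positive semidefinite quadratic form on the space of all matrices supported on the graph. Its trace on that space is
$$\sum_{(i,j):\,Q_{ij}>0}(\Pi_{ii}+\Pi'_{jj})\le\Delta(\operatorname{rank}\Pi+\operatorname{rank}\Pi')\le4\Delta rt.$$
Its trace on the subspace $\mathcal E$ is at least $\frac34\dim\mathcal E$, and the bound follows. $\square$

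PROOF OF THEOREM 8. The tuples of experiments that admit such a $Q$ form a semialgebraic set. Suppose it has positive measure, and write $x^k=\log s^k$. Then on some open set we can choose a competitor $Q=Q(x^1,\dots,x^m)$ that is $C^1$ and has a constant graph. Define
$$D_k=J(Q_{s^k})-J(P_{s^k}).$$
The chains $Q_{s^k}$ and $P_{s^k}$ are different, they have the same steady state, and the first is linked. By Theorem 4, $D_k\ne0$.

Shrink the open set so that each $D_k$ has constant rank, and relabel so that $D_1$ has the least rank $r\ge1$. Now hold $x^1$ fixed. Replacing $P,Q,s^k$ by $P_{s^1},Q_{s^1},s^k/s^1$, we may assume that $s^1$ is the all-ones vector. Let $\mathcal E$ be the image of the derivative $dQ$ with respect to $(x^2,\dots,x^m)$ at some point. We bound $\dim\mathcal E$ from both sides.

Put $F(Q,x)=\log\pi(Q_{e^x})$. Differentiating the identity $F(Q,x^k)=F(P,x^k)$ in a direction $\xi=(\xi^2,\dots,\xi^m)$ gives
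$$\partial_QF(Q,x^k)[dQ(\xi)]=-D_k\xi^k\qquad(k\ge2).$$
So the map $\xi\mapsto(D_k\xi^k)_{k\ge2}$ factors through $dQ$. Hence $\dim\mathcal E\ge(m-1)r$.

On the other hand, as $x^2,\dots,x^m$ vary, $Q$ keeps its graph and its steady state $\pi(P)$, and $D_1=J(Q)-J(P)$ keeps rank $r$. The derivative of a matrix of constant rank maps its kernel into its image. Thus Lemma 9 applies with $U=(\operatorname{im}D_1)^\perp$ and $V=\ker D_1$, both taken in $H$. It gives $m-1\le\frac{16}3\Delta t$, a contradiction. $\square$

### 4.4 Lower bounds

**THEOREM 10.** *Let $P$ be any chain, with $e$ edges, and fix any $m\ge1$ experiments. Suppose that either $m<e/(2n)$, or all entries of $P$ are positive and $m<n$. Then there are chains $Q\ne P$, arbitrarily close to $P$ and with the same graph, that fit the experiments.*

PROOF. Let $\pi^k=\pi(P_{s^k})$ and $u^k=\pi^k/(Ps^k)$. The balance equations read $P^{\mathsf T}u^k=\pi^k/s^k$. We claim that some nonzero $E$ supported on the graph satisfies
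$$Es^k=0,\qquad E^{\mathsf T}u^k=0\qquad(k=1,\dots,m).$$
In the first case, these are $2nm<e$ linear conditions. In the second, take $E=ab^{\mathsf T}$, where $a\neq 0$ is orthogonal to all $u^k$ and $b\ne0$ to all $s^k$.

For small $\epsilon>0$, the matrix $W=P+\epsilon E$ is nonnegative and has the same graph as $P$. It satisfies $Ws^k=Ps^k$ and $W^{\mathsf T}u^k=\pi^k/s^k$. So normalizing its rows gives a chain $Q$ that fits. A nonzero row of $E$ is orthogonal to $s^1$, so it is not a multiple of the corresponding row of $P$. Thus $Q\ne P$. $\square$

An adaptive strategy would make the same choices on $Q$ as on $P$, so adaptivity does not help. Theorem 6 is therefore exactly optimal, and Theorem 8 is optimal up to a constant factor when the gap is constant.

### 4.5 Algorithm for sparse graphs

The proofs in Section 4.3 do not give an efficient algorithm. To get one, we treat $A$ and $S$ as separate sparse unknowns. The equation $A^*J=S$ is then linear, and we relax the relation $S=A+A^*-A^*A$ to a convex inequality. All matrices in this and the next subsection are written in the orthonormal basis.

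**Algorithm 2** (degree at most $\Delta$, gap at least $\gamma$, step size $\tau$, noise level $\xi$)

1. Observe $\pi$. Draw independent standard Gaussian vectors $g^1,\dots,g^m\in\mathbb R^n$.
2. For $s^k=\exp(\tau g^k/\sqrt\pi)$, observe $\hat\pi^k$ with $\|\log\hat\pi^k-\log\pi(P_{s^k})\|_\infty\le\xi$.
3. Let $B$ have columns $g^k/\sqrt m$, and let $Y$ have columns $\sqrt\pi\log(\hat\pi^k/\pi)/(\tau\sqrt m)$. Set
$$\lambda=\frac{\gamma}{6\Delta^2},\qquad \eta=\frac{n^2\tau\max_k\|g^k\|_\infty^2}{2\pi_{\min}}+\frac\xi\tau .$$
4. Over operators $A'$ and $S'=S'^*$ on $H$, minimize $\lambda(\|A'\|_1+\|S'\|_1)-\operatorname{tr}S'$ to within $\lambda\eta$, subject to
$$\|A'^*Y-S'B\|_F\le2\eta,\qquad 0\preceq S'\preceq A'+A'^*-A'^*A'.$$
5. Return $\hat P_{ij}=\delta_{ij}-A'_{ij}\sqrt{\pi_j/\pi_i}$.

By Schur complements, step 4 is a semidefinite program of polynomial size.

**THEOREM 11.** *There are absolute constants $C,c>0$ with the following property. Let $P$ have degree at most $\Delta$ and gap at least $\gamma>0$, and let $m\ge C\Delta^4\gamma^{-7}\log n$. With probability at least $1-Ce^{-cm}$, Algorithm 2 returns $\hat P$ with*
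$$\sum_{i,j}|\hat P_{ij}-P_{ij}|\le C\Delta^2\gamma^{-3}\sqrt{n/\pi_{\min}}\;\eta .$$

The number of experiments does not depend on the accuracy or on $\pi$. To get error $\epsilon$, take $\xi=\tau^2$ and $\tau$ inverse polynomial in $n$, $1/\gamma$, $1/\pi_{\min}$, and $1/\epsilon$. If $\epsilon$ is less than half the smallest positive entry of $P$, thresholding $\hat P$ at $\epsilon$ recovers the graph.

### 4.6 Algorithm analysis

The main step is to show that a feasible pair can be far from the truth only by losing trace or by violating $A^*J=S$.

**LEMMA 12.** *Let $P$ have gap at least $\gamma$, and let $S'\preceq A'+A'^*-A'^*A'$ on $H$. Put $E=A'-A$, $F=S'-S$, and $R=A'^*J-S'$. Then*
$$\|E\|_*\le2\gamma^{-1}(\|F\|_*+\|R\|_*),\qquad \|F\|_*\le-\operatorname{tr}F+8\gamma^{-2}\|R\|_* .$$

PROOF. By Lemma 3, $R=E^*J-F$. With $X=S^{-1}$, this gives
$$E^*=(F+R)XA^*,\tag{8}$$
and the first bound follows.

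The hypothesis says that $F\preceq E^*P+P^*E-E^*E$. Hence $N=E^*P+P^*E-F$ is positive semidefinite. Put $\Phi=XFX$ and $M=Z^*RXK^*$. From (4), (8), and $Z^*S=J$,
$$Z^*E^*PZ=-J\Phi K^*-M,\qquad Z^*FZ=J\Phi J^*.$$
Since $J+K=I$, we have $J\Phi K^*+K\Phi J^*+J\Phi J^*=\Phi-K\Phi K^*$. Therefore
$$\Phi-K\Phi K^*=-Z^*NZ-M-M^*.$$
Applying $\mathcal T$ gives $F=-F_0-F_1$, where
$$F_0=S\,\mathcal T(Z^*NZ)\,S\succeq0,\qquad F_1=S\,\mathcal T(M+M^*)\,S.$$

The $i$th term of $S\,\mathcal T(M)\,S$ is $(SK^iZ^*)\,R\,(SK^{i+1}X)^*$. Using $Z^*=(I-K)X$, the outer factors are given by
$$SK^iZ^*=S^{1/2}\tilde K^i(I-\tilde K)S^{-1/2},\qquad SK^{i+1}X=S^{1/2}\tilde K^{i+1}S^{-1/2}.$$
By (6), the product of their norms is at most $2\gamma^{-1}(1-\gamma)^i$. Summing over $i$ gives $\|F_1\|_*\le4\gamma^{-2}\|R\|_*$. Finally,
$$\|F\|_*\le\operatorname{tr}F_0+\|F_1\|_*\le-\operatorname{tr}F+2\|F_1\|_*.\qquad\square$$

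We also use Theorem 1 of [14]. Let $W$ be an $m\times p$ matrix with independent $N(0,\Sigma)$ rows, where $\Sigma$ may be singular. With probability at least $1-c'e^{-cm}$, for absolute constants $c,c'>0$, every $w\in\mathbb R^p$ satisfies
$$\frac{\|Ww\|_2}{\sqrt m}\ge\frac14\|\Sigma^{1/2}w\|_2-9\sqrt{\max_j\Sigma_{jj}}\sqrt{\frac{\log p}{m}}\,\|w\|_1.\tag{9}$$

PROOF OF THEOREM 11. Lemma 3 gives $\|Y-JB\|_F\le\eta$. Since $A^*Y-SB=A^*(Y-JB)$, the true pair $(A,S)$ is feasible. Let $(A',S')$ be the computed pair, define $E,F,R$ as in Lemma 12, and put $L=\|E\|_1+\|F\|_1$. The semidefinite constraints imply $\|I-A'\|\le1$, so $\|A'\|\le2$ and
$$\|RB\|_F\le\|A'^*Y-S'B\|_F+\|A'\|\,\|Y-JB\|_F\le4\eta .$$

We first bound $L$ in terms of $R$. A linked chain has $\Delta\ge2$, so $A$ and $S$ have at most $\Delta^2$ nonzero entries in each row and column. A sign matrix with such a support has operator norm at most $\Delta^2$. Hence the entries of $E$ on the support of $A$ have total absolute value at most $\Delta^2\|E\|_*$, and
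$$\|A'\|_1\ge\|A\|_1+\|E\|_1-2\Delta^2\|E\|_*.$$
The same holds for $S'$, $S$, and $F$. Comparing the objective values of the two pairs, and then using both parts of Lemma 12, we get
$$\lambda(L-\eta)\le\operatorname{tr}F+\tfrac\gamma3(\|E\|_*+\|F\|_*)\le\operatorname{tr}F+\|F\|_*+\|R\|_*\le9\gamma^{-2}\|R\|_* .$$
Thus
$$L\le54\Delta^2\gamma^{-3}\|R\|_*+\eta.\tag{10}$$

Next we bound $R$ in terms of $L$. Apply (9) to the rows $(Jg^k,g^k)\in\mathbb R^{2n}$. Each coordinate has variance at most $4/\gamma$, because $\|J\|\le1+\|K\|\le2\gamma^{-1/2}$. Let $w$ consist of the $j$th columns of $E$ and $-F$, and let $R_j$ be the $j$th row of $R=E^*J-F$. Then $w\cdot(Jg,g)=R_jg$, so (9) gives
$$\|R_j\|_2\le4\|R_jB\|_2+72\sqrt{\frac{\log 2n}{\gamma m}}\,\|w\|_1 .$$
The nuclear norm is at most the sum of the Euclidean norms of the rows. Summing over $j$,
$$\|R\|_*\le16\sqrt n\,\eta+72\sqrt{\frac{\log 2n}{\gamma m}}\,L .$$

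Substitute this in (10). For $C$ large enough, the coefficient of $L$ on the right is at most $1/2$. Hence $L=O(\Delta^2\gamma^{-3}\sqrt n\,\eta)$. The theorem follows from $|\hat P_{ij}-P_{ij}|\le|E_{ij}|/\sqrt{\pi_{\min}}$. $\square$

Step 1 also tolerates noise. Suppose it returns a distribution $\hat\pi$ with $\|\log(\hat\pi/\pi)\|_\infty\le\xi\le1$. Put $c_i=e^{-\xi}\pi_i/\hat\pi_i\in[e^{-2\xi},1]$ and $\tilde P=I-\operatorname{diag}(c)(I-P)$. This chain has steady state exactly $\hat\pi$ and degree at most $\Delta+1$. It is entrywise within $2\xi$ of $P$, and by (1) its gap is at least $e^{-4\xi}\gamma$. For $s\in[1/2,2]^n$, the off-diagonal entries of $\tilde P_s$ and $P_s$ agree to a factor $e^{O(\xi)}$. By the tree theorem, their steady states agree to a factor $e^{O(n\xi)}$. So for small $\tau$, Theorem 11 applies to $\tilde P$ with noise level $O(n\xi)$.

## 5. CONCLUSIONS

The graph and weights that steady-state inversion takes as input can be recovered from further steady states. For linked chains the number needed is $n$ in the worst case. For sparse linked chains it is bounded in terms of the degree alone.

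Several questions remain. For slowly mixing chains our bounds leave the number between $\Delta/2$ and $\Delta^2-\Delta+1$, and we do not know whether $O(\Delta)$ always suffices. Algorithm 2 uses more experiments than uniqueness requires. It also needs small promotions and accurate counts, and we have not tested it on data. Finally, equation (3) relies on the product form $w_{ij}s_j$, and we do not know whether it has a counterpart for the general choice rules $f(w_{ij},s_j)$ of [10].
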